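# The Max $K$-Armed Bandit with Mixed Arms: PAC Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PAC Max $K$-Armed Bandit problem when the arms are unknown mixtures of the underlying sources of items, and the source of a sample is never revealed. The multi-armed and unified-arm models of David and Shimkin are the two extreme cases. Under mixing, their adaptive algorithm can fail with probability tending to one. We give a lower bound on the sample complexity of every instance, and an algorithm that is correct under every mixing. The algorithm attains the lower bound up to iterated logarithms and an arbitrarily small fixed relative change in the assumed tail bound. Neither qualification can be removed. In particular, an iterated logarithm must multiply $\ln(1/\delta)$. Without mixing, the robustness costs at most a constant factor over the earlier guarantee. Finally, we exhibit a sharp noise level at which the benefit of choosing arms disappears.

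## 1 Introduction

In the Max $K$-Armed Bandit problem, an agent draws items from $K$ arms and keeps the most valuable one. The problem was introduced in [6], and its regret formulations were studied in [1, 4, 5, 13]. David and Shimkin [7] gave the PAC treatment on which we build. They assume that a sample from any arm lies within $x$ of that arm's maximum with probability at least $G(x)$, for a known function $G$.

Two models are compared in [7]. If the agent chooses the arm, their Max-CB algorithm finds an $\epsilon$-optimal item with a sample complexity of order

$$\ln\Big(\frac{K}{\delta\,G(\epsilon)}\Big)\,S,\qquad S=\sum_{k}\frac1{G(\Delta_k+\epsilon)},$$

where $\Delta_k$ is the gap between the overall maximum and that of arm $k$. If each item comes from a random arm (the unified-arm model), the complexity for concave $G$ is of order $K\ln(1/\delta)/G(\epsilon)$.

We ask what happens between these models. Parts may be filed under the wrong manufacturer, so that the best items are scattered over the arms in unknown proportions. Uniform sampling is unaffected by this. An adaptive algorithm, however, may discard nearly all the good items, because no single arm holds enough of them to look promising. Can an algorithm be correct however the items are scattered, and still exploit whatever information the arms retain?

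We show that it can. We define a complexity $H_\rho$ such that, for concave $G$, $H_1$ equals $S$ without mixing and $K/G(\epsilon)$ under complete mixing. With $\Lambda=\ln\ln(8/G(\epsilon))$, the results are as follows.

- Every correct algorithm needs $\frac14H_1\ln(1/\delta)$ samples in expectation, on every instance.
- For any fixed $\gamma\in(0,1/2]$, one algorithm uses $O\big(\Lambda(\Lambda+\ln(1/\delta))H_{1-\gamma}\big)$ samples on every instance. Both the product $\Lambda\ln(1/\delta)$ and the margin $\gamma$ are necessary.
- A variant also uses only $O((\ln(K/\delta)+\Lambda)S)$ samples when there is no mixing.
- In a basic example where $G$ is conservative by a factor $A$, the complexity jumps from about $A(K+1/\epsilon)$ to $AK/\epsilon$ as the fraction of misdirected pulls passes $1/A$.

Imperfect control of the arms has been studied for best-arm identification. In the mediator model of [14], a query pulls a random arm, whose identity is then revealed. Contaminated rewards are treated in [2], and noisy actuation in [10]. Those works seek an arm with a large mean or median. We are not aware of earlier PAC results for the best *sample* under hidden mixing.

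Our algorithm combines successive elimination [8] with the Monte Carlo device known as Russian roulette, in which survivors are reweighted to make up for random deletions. The survival probabilities are unknown here, and we estimate their reciprocals by the geometric resampling of Neu and Bartók [12]. Estimating a sum by examining a few terms closely is also the idea of precision sampling [3], which has a logarithmic overhead. Additive iterated-logarithm terms are familiar from sequential testing and best-arm identification [9, 11].

Section 2 sets up the model. Sections 3 and 4 give the lower bound and the algorithm. Section 5 examines the need for robustness and its price, and Section 6 locates the transition to the unified-arm model. Two proofs are given in the Appendix.

## 2 Model Definition

There are $K\ge2$ arms. Arm $k$ yields i.i.d. rewards with survival function $\bar F_k(\theta)=P(X_k>\theta)$ and finite essential supremum $\mu_k^*$. Let $\mu^*=\max_k\mu_k^*$ and $\Delta_k=\mu^*-\mu_k^*$.

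The known function $G$ is nondecreasing and constant on $[\epsilon_0,\infty)$, with $G(0)=0$ and $0<G(x)\le1/2$ for $x>0$. We take $0<\epsilon\le\epsilon_0$ and $0<\delta<1$. For the upper bounds we also require, for a known $\beta\ge1$,

$$G(tx)\le t^\beta G(x)\qquad(t\ge1,\ x>0).\tag{1}$$

This covers all concave bounds and all power laws. It implies that $G$ is continuous on $(0,\infty)$.

A *source* is a distribution whose survival function $\bar F$ and essential supremum $\mu$ satisfy $\bar F(\mu-x)\ge G(x)$ for all $x\ge0$. An instance is *pure* if each arm is a source, as in [7]. It is *mixed* if there are $K$ sources and a doubly stochastic matrix $(P_{kj})$ such that arm $k$ draws from source $j$ with probability $P_{kj}$. The unified-arm model is the case $P_{kj}=1/K$.

We work under the following more general condition.

**Assumption 1.** There are unknown *shares* $q_k\ge0$, with $\sum_kq_k=1$, such that
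$$\bar F_k(\mu^*-x)\ge q_kG(x)\qquad\text{for all }k\text{ and }x\ge0.$$

In a mixed instance, the column of a best source provides the shares.

An algorithm stops after $T$ samples and returns the largest observed reward $V$. It is *$(\epsilon,\delta)$-correct* if, on every instance satisfying Assumption 1, it stops almost surely and $P(V>\mu^*-\epsilon)>1-\delta$.

**Definition 1.** For $\rho\in(0,1]$, let $H_\rho$ be the infimum of those $h>0$ for which some $x_1,\dots,x_K\ge0$ satisfy
$$\sum_{k}\frac{\bar F_k(\mu^*-x_k)+1/h}{G(x_k+\epsilon)}\le\rho.\tag{2}$$

Suppose that items of value $\mu^*+\epsilon$ were hidden by changing probabilities by at most $1/h$. The $k$-th term in (2) bounds the share that arm $k$ could then have. If these bounds sum to less than one, such items cannot exist.

Dropping the terms $\bar F_k$ gives a lower bound on $H_\rho$, and choosing $x_k=\Delta_k$ gives an upper bound:
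$$\frac K{G(\epsilon_0)}\le H_\rho\le\frac S\rho\le\frac K{\rho\,G(\epsilon)}.\tag{3}$$

## 3 A Lower Bound

The bound below requires neither concavity nor (1). As in [7], the proof hides better items in an alternative instance. Here they are hidden in all arms at once.

**Theorem 1.** *On every instance satisfying Assumption 1, every $(\epsilon,\delta)$-correct algorithm has*
$$E[T]\ge\tfrac14H_1\ln(1/\delta).$$

*Proof.* By (3), $H_1\ge4$. Fix $h\in(2,H_1)$ and let
$$u_k=\inf_{x\ge0}\frac{\bar F_k(\mu^*-x)+1/h}{G(x+\epsilon)}.$$
Then $\sum_ku_k\ge1$, so $q_k'=u_k/\sum_ju_j\le u_k$. Put $t=2/h$. In the alternative instance, each arm returns $\mu^*+\epsilon$ with probability $t$, and otherwise follows its original law.

We verify Assumption 1 with the shares $q'_k$. For $x\ge0$ let $p=\bar F_k(\mu^*-x)$. The new probability of exceeding $\mu^*-x$ is $p+t(1-p)$. If $p\ge1/2$, this is at least $G(x+\epsilon)$. Otherwise it is at least $p+1/h\ge q_k'G(x+\epsilon)$. This covers all distances of at least $\epsilon$ from the new maximum. At distances in $(0,\epsilon)$ the probability is $t$, and the case $x=0$ suffices.

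In the alternative, the algorithm errs if it never sees the new value. This has probability $E[(1-t)^T]$, with the expectation taken in the original instance. Jensen's inequality gives $\delta\ge(1-t)^{E[T]}$, and hence
$$E[T]\ge\frac{1-t}t\ln(1/\delta)=\Big(\frac h2-1\Big)\ln(1/\delta).$$
Let $h\uparrow H_1$ and use $H_1\ge4$. ∎

## 4 Algorithm

The algorithm discards arms that fail to produce a competitive item. Arms with small shares will usually be discarded, so the survivors must stand in for them. A surviving arm is therefore asked to repeat its success. The longer this takes, the more heavily it is sampled afterwards.

Fix $\gamma\in(0,1/2]$. From now on, $C$ denotes constants that depend only on $\beta$ and $\gamma$. Set
$$s=\gamma/20,\qquad\kappa=s/\beta,\qquad c=s^{-3},\qquad D=4(2/\kappa^2)^\beta.$$
By (1), $G((1-\kappa)x)\ge(1-s)G(x)$. Let
$$R=\Big\lfloor\log_2\frac{G(\epsilon_0)}{G(\kappa\epsilon)}\Big\rfloor,\qquad g_r=2^{R-r}G(\kappa\epsilon)\quad(0\le r\le R),$$
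and choose $d_0>\dots>d_R=\kappa\epsilon$ with $G(d_r)=g_r$. Finally, let $b=\ln(R+3)$ and $m=g_0\lceil7cb/g_0\rceil$. Each $m/g_r$ is an integer, and $7cb\le m\le C\Lambda$.

**Procedure Sweep$(B)$.**

1. Set $w_k=1$ for every arm, and $V_{-1}=-\infty$.
2. At stage $r=0,\dots,R$, call a block of samples a *hit* if it contains a reward above $V_{r-1}-d_r$. For every unretired arm with $w_k>0$, put $n=mw_k/g_r$ and proceed as follows.
   - If $n>B$, *retire* the arm and take $B$ *audit samples* from it.
   - Otherwise take a block of $n$ samples. If $r<R$, also update the weight. After a miss, set $w_k=0$. After a hit, take further blocks of size $n$ until another hit occurs, and multiply $w_k$ by the number of further blocks.

   Let $V_r$ be the largest reward seen in this sweep by the end of the stage.
3. For each retired arm, let $N_k(\theta)$ count its audit samples above $\theta$, and compute
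$$U_k=\inf_{x>0}\frac{N_k(V_R+\epsilon-x)+c}{B\,G(x)}.$$
*Accept* if $\sum_{k\text{ retired}}w_kU_k<1-4s$.

The sweep is cut off, without accepting, if it would take more than $5DmB/s$ samples.

**Algorithm 1 (Replicated Elimination).** In round $i=1,2,\dots$, run $J_i=\lceil s^{-1}\ln(4i^2/\delta)\rceil$ independent sweeps with $B_i=2^i\lceil K/G(\epsilon_0)\rceil$. If at least $6sJ_i$ of them accept, stop and return the largest reward observed.

**Theorem 2.** *Under Assumption 1 and (1), Algorithm 1 errs with probability less than $\delta/2$, and*
$$E[T]\le C\,\Lambda\big(\Lambda+\ln(1/\delta)\big)H_{1-\gamma}.$$

The quantity $H_{1-\gamma}$ is exactly $H_1$ computed for the tail bound $(1-\gamma)G$. Suppose that $\delta\le1/\ln(8/G(\epsilon))$. Then, by Theorem 1, Algorithm 1 is within a factor $C\Lambda$, on every instance, of every algorithm that is correct for this slightly weaker tail bound.

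To prove Theorem 2, we first show that the weights approximately conserve the total share. Share that reaches the last stage produces a good item, and share that retires is detected by the audit. We then bound the cost using (2).

We analyze a sweep without its cutoff, which can only prevent acceptance. Let $\mathcal F_r$ be the history before stage $r$, and let $w_{k,r}$ be the weight at that time. The final weights are $w_{k,R}$. We say that a set $I$ of arms *carries* $\sum_{k\in I}q_kw_{k,r}$ at stage $r$.

**Lemma 1.** *For all $k$ and $r$, $E[w_{k,r}]\le1$. For each fixed set $I$, with probability at least $1-s$ it carries at least $\sum_{k\in I}q_k-s$ at every stage.*

*Proof.* Let $\pi$ be the conditional hit probability of a block. An update multiplies the weight by zero with probability $1-\pi$, and otherwise by a geometric variable of mean $1/\pi$. If $\pi>0$, the multiplier has mean $1$ and variance $2(1-\pi)/\pi$. If $\pi=0$, it is zero. This proves the first claim.

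Fix an arm with $q_k>0$ and put $y_r=mq_kw_{k,r}$. Since $V_{r-1}\le\mu^*$, each sample produces a hit with probability at least $q_kg_r$. Hence $\pi\ge1-e^{-y_r}$. Thus $(y_r)$ is a martingale, and it is nondecreasing until it drops to zero. We claim that
$$\operatorname{Var}(y_R)\le7by_0.\tag{4}$$

Let $\sigma$ be the first $r$ with $y_r>b$, or $R$ if there is none. If $y_0>b$, then $\operatorname{Var}(y_\sigma)=0$. Otherwise, condition on $\mathcal F_r$ and on the level $b$ being crossed at the next step. By memorylessness, $y_{r+1}=a+y_rN$, where $a=y_r\lfloor b/y_r\rfloor\le b$ and $N$ is geometric with parameter $\pi$. Put $v=y_r/\pi$, so that $v\le y_r/(1-e^{-y_r})\le1+b$. The conditional mean of $y_{r+1}$ is $a+v$, and its conditional second moment is at most
$$a^2+2av+2v^2\le(a+2v)(a+v)\le(3b+2)(a+v).$$
If no crossing occurs, $y_\sigma^2\le by_\sigma$. Therefore $\operatorname{Var}(y_\sigma)\le(3b+2)E[y_\sigma]\le5by_0$.

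For $\sigma\le r<R$, either $y_r=0$ or $y_r>b$. In the second case the conditional variance of the next step is at most
$$\frac{2y_r^2}{e^{y_r}-1}\le\frac{2by_r}{e^b-1}=\frac{2by_r}{R+2}.$$
These steps contribute at most $2by_0$ in total, which proves (4).

Given $\mathcal F_r$, the updates of different arms are independent. So the amount carried by $I$ is a martingale with final variance at most $7b/m\le s^3$. Kolmogorov's maximal inequality for martingales gives the second claim. ∎

Suppose that the arms taking a block at stage $r$ carry at least $s$. This event is determined by $\mathcal F_r$. Given $\mathcal F_r$, their first blocks all miss $(\mu^*-d_r,\infty)$ with probability at most $e^{-ms}$. Since $(R+1)e^{-ms}\le s$, with probability at least $1-s$ we have
$$V_r>\mu^*-d_r\ \text{ at every stage }r\text{ at which the arms taking a block carry at least }s.\tag{5}$$

The audit relies on a standard maximal inequality, proved in the Appendix.

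**Lemma 2.** *Call the audit of arm $k$ faulty if $N_k(\theta)+c<(1-s)B\bar F_k(\theta)$ for some $\theta$. An audit is faulty with probability at most $s^2$.*

**Lemma 3.** *For every $B$, the probability that a sweep accepts and $V_R\le\mu^*-\epsilon$ is at most $3s$.*

*Proof.* The weight of a retired arm is fixed before its audit. By Lemmas 1 and 2, the arms with faulty audits carry at most $s^2$ in expectation. So they carry more than $s$ with probability at most $s$.

Exclude this event, the failure of (5), and the failure of Lemma 1 for the set of all arms. If $V_R\le\mu^*-\epsilon$, then by (5) the arms that never retire carry less than $s$ at stage $R$. The retired arms without faulty audits therefore carry at least $1-3s$. For each of them and every $x>0$,
$$N_k(V_R+\epsilon-x)+c\ge(1-s)B\bar F_k(\mu^*-x)\ge(1-s)Bq_kG(x).$$
Thus $U_k\ge(1-s)q_k$, and $\sum w_kU_k\ge(1-s)(1-3s)>1-4s$. The sweep does not accept. ∎

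**Lemma 4.** *If $B\ge2cDH_{1-\gamma}$, a sweep, including its cutoff, accepts with probability at least $11s$.*

*Proof.* Put $h=2H_{1-\gamma}$. Choose $x_k$ so that, with $p_k=\bar F_k(\mu^*-x_k)$,
$$\sum_k\frac{p_k+1/h}{G(x_k+\epsilon)}\le1-20s.\tag{6}$$

*Step 1: the sweep finds good items.* If $x_k\ge\epsilon/\kappa$, then $x_k\ge(1-\kappa)(x_k+\epsilon)$, so
$$p_k\ge q_kG(x_k)\ge(1-s)q_kG(x_k+\epsilon).$$
By (6), such arms have total share at most $1-19s$. Each remaining arm has $G(x_k+\epsilon)\le G(2d_R/\kappa^2)\le Dg_R$, so by (6) there are at most $hDg_R$ of them. It follows that the set
$$I=\{k:q_k\ge s/(hDg_R)\}$$
has total share at least $18s$.

Except with probability $2s$, the set $I$ carries at least $s$ throughout and (5) holds. Then $V_r>\mu^*-d_r$ at each stage before a member of $I$ retires. The audit of the first member to retire misses $(\mu^*-d_R,\infty)$ with probability at most $e^{-sB/(hD)}\le e^{-sc}\le s$. If it does not miss, the same inequality holds at that stage and all later ones. Hence the event
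$$\mathcal E=\{V_r>\mu^*-d_r\text{ for }0\le r\le R\}$$
has probability at least $1-3s$.

*Step 2: the cost.* Let $r_k$ be the first $r\in\{1,\dots,R\}$ with $2d_{r-1}\le x_k$, or $R$ if there is none. We have
$$G(x_k+\epsilon)\le Dg_{r_k}.\tag{7}$$
For $r_k\le1$, this follows from $G(\epsilon_0)<2g_0$. For $r_k\ge2$, it follows from (1) and $x_k+\epsilon\le(2+1/\kappa)d_{r_k-2}$.

Given $\mathcal F_r$, the further blocks of an arm with block size $n$ cost at most $\pi\cdot n/\pi=n$ in expectation. Retirement costs $B<n$. So, by Lemma 1, stage $r$ costs at most $2m/g_r$ per arm in expectation, and stages $0,\dots,r_k$ cost arm $k$ at most $4m/g_{r_k}$.

Suppose that $r_k<R$. On $\mathcal E$, the hit threshold at stage $r_k$ exceeds $\mu^*-2d_{r_k-1}\ge\mu^*-x_k$. So on $\mathcal E$, arm $k$ is sampled at later stages only if its first block at stage $r_k$ contains a reward above $\mu^*-x_k$. This last event belongs to $\mathcal F_{r_k+1}$ and has probability at most $mp_k/g_{r_k}$.

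Block sizes at least double from stage to stage and never exceed $B$. Given $\mathcal F_{r_k+1}$, the expected later cost is therefore at most $2B$ for first blocks, $2B$ for further blocks, and $B$ for the audit. By (6), (7) and $B\ge h$, the total cost $T'$ satisfies
$$E[T'\mathbf 1_{\mathcal E}]\le\sum_k\frac{m(4+5Bp_k)}{g_{r_k}}\le5DmB\sum_k\frac{p_k+1/B}{G(x_k+\epsilon)}\le5DmB.$$
So the probability that $\mathcal E$ holds and the cutoff is exceeded is at most $s$.

*Step 3: the audit.* On $\mathcal E$, take $x=V_R+\epsilon-\mu^*+x_k\ge(1-\kappa)(x_k+\epsilon)$ in the definition of $U_k$. This gives
$$\sum_{k\text{ retired}}w_kU_k\le W:=\sum_{k\text{ retired}}w_k\frac{N_k(\mu^*-x_k)+c}{(1-s)B\,G(x_k+\epsilon)}.$$
Audit samples are drawn after the weight is fixed, and $c/B\le1/h$. So Lemma 1 and (6) give $E[W]\le1-19s$. By Markov's inequality, $P(W<1-4s)\ge15s$. Subtracting the exceptional probabilities in Steps 1 and 2 leaves $11s$. ∎

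*Proof of Theorem 2.* If the algorithm errs in round $i$, at least $6sJ_i$ sweeps fall in the event of Lemma 3. By the Chernoff bound, this has probability at most $e^{-sJ_i}\le\delta/(4i^2)$. These probabilities sum to less than $\delta/2$.

Let $i^*$ be the first round with $B_i\ge2cDH_{1-\gamma}$. By (3), $B_{i^*}\le CH_{1-\gamma}$ and $\ln i^*\le C\Lambda$. By Lemma 4 and the Chernoff bound, each round $i\ge i^*$ fails to stop with probability at most $e^{-sJ_i}\le1/4$. Round $i$ takes at most $C\Lambda B_i\ln(4i^2/\delta)$ samples. Therefore
$$E[T]\le C\Lambda\sum_{i\ge1}4^{-\max(0,i-i^*)}B_i\ln(4i^2/\delta)\le C\Lambda\big(\Lambda+\ln(1/\delta)\big)H_{1-\gamma}.\qquad∎$$

## 5 Robustness

We now show that Max-CB does not tolerate mixing, and then examine what tolerating it costs.

### 5.1 Max-CB under Mixing

**Proposition 1.** *Let $G(x)=\min(x,1/2)$, $\epsilon_0=1/2$ and $\epsilon=1/K$, and fix $\delta$. There is a mixed instance on which Max-CB succeeds with probability $O((\ln K)^2/K)$.*

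*Proof.* With these parameters, Max-CB [7, Algorithm 1] first samples each arm $N_0$ times, where $\ln K\le N_0=O(\ln K)$. It then always pulls an arm that maximizes its best observed reward plus a bonus in $[0,1/2]$. No arm is pulled more than $n=O(K\ln K)$ times.

Let one source be uniform on $[0,1]$, let the others be constant at $-1$, and take $P_{kj}=1/K$. Call an arm lucky if one of its initial samples is nonnegative. The expected number of lucky arms is at most $N_0$, and there is none with probability at most $e^{-N_0}$. If there is one, only lucky arms are pulled again.

Each pull is $\epsilon$-optimal with probability $\epsilon/K=K^{-2}$. The success probability is thus at most $e^{-N_0}+(KN_0+N_0n)/K^2$. ∎

### 5.2 Pure Instances

On pure instances, robustness is compatible with the guarantee of Max-CB, even with $\ln(1/G(\epsilon))$ reduced to $\Lambda$.

**Proposition 2.** *Under (1), there is an $(\epsilon,\delta)$-correct algorithm that satisfies the sample bound of Theorem 2, always has $T\le3K\lceil\ln(4/\delta)/G(\epsilon)\rceil$, and on pure instances has*
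$$E[T]\le C\big(\ln(K/\delta)+\Lambda\big)S.$$

*Proof.* Put $\ell=\ln(4/\delta)$ and $M=\ln(K^2(R+1))$. We interleave three procedures, one sample at a time, and stop when any of them stops.

The first is Algorithm 1. The second samples each arm $\lceil\ell/G(\epsilon)\rceil$ times. It errs with probability at most $\prod_ke^{-q_k\ell}=\delta/4$.

The third takes $\lceil M/g_r\rceil$ samples from every remaining arm at stage $r=0,\dots,R$. Let $v_r$ be its best reward after that stage. It removes each arm whose best reward is at most $v_r-2d_r$, recording $r(k)=r$ and $\theta_k=v_r-d_r$. Arms that are never removed get $r(k)=R$ and $\theta_k=\infty$. It then takes $\lceil\ell/g_{r(k)}\rceil$ fresh samples from each arm $k$. It stops if no fresh sample exceeds its arm's $\theta_k$, and otherwise withdraws.

If the third procedure errs, then for every $k$ the fresh samples miss $(\mu^*-d_{r(k)},\infty)$. Under Assumption 1, this again has probability at most $\prod_ke^{-q_k\ell}=\delta/4$. The combined algorithm is therefore correct.

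On a pure instance, with probability at least $1-1/K$, every stage-$r$ batch from every arm $k$ contains a reward above $\mu_k^*-d_r$. On this event each removed arm has $\mu_k^*<\theta_k$, so the final check succeeds. Also, a best arm is never removed, so any arm surviving stage $r$ has $\Delta_k<3d_r$. As in (7), it follows that $G(\Delta_k+\epsilon)\le Dg_{r(k)}$, and the cost is at most $C(M+\ell)S$. The complementary event contributes at most $3\lceil\ell/G(\epsilon)\rceil\le C\ell S$ to $E[T]$. ∎

### 5.3 The Iterated Logarithm

On general instances, the factor $\Lambda$ in Theorem 2 cannot be reduced to an additive term.

**Theorem 3.** *Let $G(x)=\min(x,1/2)$. There are absolute constants $c_0,\epsilon_1>0$ with the following property. If $\epsilon\le\epsilon_1$, $\delta\le1/16$ and $K\ge1+256\ln(1/\delta)/\epsilon^2$, then every $(\epsilon,\delta)$-correct algorithm has an instance satisfying Assumption 1 on which*
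$$E[T]\ge c_0\,\Lambda\ln(1/\delta)\,S\ge\tfrac12c_0\,\Lambda\ln(1/\delta)\,H_{1/2}.$$

The proof is in the Appendix. For this $G$, small $\epsilon$, fixed $\gamma$ and $\delta\le e^{-\Lambda}$, Theorems 2 and 3 match: the best achievable value of $\sup E[T]/H_{1-\gamma}$, over all $K$ and all instances, is $\Theta(\Lambda\ln(1/\delta))$.

## 6 Comparison with the Unified-Arm Model

### 6.1 The Two Extreme Cases

Let $G$ be concave, and hence subadditive.

*Case 1: no mixing.* For $x\ge\Delta_k$ we have $\bar F_k(\mu^*-x)\ge G(x-\Delta_k)$ and $G(x+\epsilon)\le G(x-\Delta_k)+G(\Delta_k+\epsilon)$. So the $k$-th term of (2) is at least $\min\{1,1/(hG(\Delta_k+\epsilon))\}$. This also holds for $x<\Delta_k$. As $K\ge2$, a sum of at most one forces $h\ge S$. With (3), this gives $H_1=S$.

*Case 2: complete mixing.* Each term of (2) is at least $(G(x_k)/K+1/h)/(G(x_k)+G(\epsilon))$, which exceeds $1/K$ when $h<K/G(\epsilon)$. With (3), this gives $H_1=K/G(\epsilon)$.

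### 6.2 A Sharp Threshold

The passage between the two cases can be abrupt. Let source 1 be uniform on $[1,2]$, and let the other sources be uniform on $[0,1]$. The agent is given $G(x)=\min(x,1)/A$ with $A\ge2$, which is conservative by the factor $A$. Each pull is misdirected, with probability $\eta\le1/2$, to a uniformly chosen other source. Let $\epsilon\le1/2$ and $\zeta=\max(0,1-\eta A)$.

**Theorem 4.** *In this example:*

*(a) If $\zeta\ge2\gamma$, Algorithm 1 has $E[T]\le C\Lambda(\Lambda+\ln(1/\delta))\,A(K+1/\epsilon)$.*

*(b) Every algorithm that is $(\epsilon,\delta)$-correct, even if only on mixed instances, has*
$$E[T]\ge\frac{A(K-1)}{5(\epsilon+\zeta^2)}\ln(1/\delta).$$

*Proof.* (a) With $x_1=0$ and $x_k=1$ for $k\ge2$, the sum in (2) is
$$\eta A+\frac{A(K-1+1/\epsilon)}h.\tag{8}$$
Hence $H_{1-\gamma}\le A(K+1/\epsilon)/\gamma$, and Theorem 2 applies.

(b) Let $F'$ put weight $\epsilon/A$ on the point $2+\epsilon$, weight $\max(\eta,1/A)$ on the uniform law on $[1,2]$, and the rest on the uniform law on $[0,1]$. Both $F'$ and the law of arm 1 are sources. Leave arm 1 unchanged, and let each other arm be the uniform mixture of $F'$ and $K-2$ copies of the uniform law on $[0,1]$. This is a mixed instance with maximum $2+\epsilon$.

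Put $a=1/(A(K-1))\le1/2$. For an arm $k\ge2$, the three component weights change by $a\epsilon$, $a\zeta$ and $-a(\epsilon+\zeta)$. Their new values are $a\epsilon$, at least $a$, and at least $1/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(\text{old}\,\|\,\text{new})\le a\epsilon+a\zeta^2+4a^2(\epsilon+\zeta)^2\le5a(\epsilon+\zeta^2).$$

We may assume that $E[T]<\infty$. Let $Z$ be the log-likelihood ratio of the original to the new instance at time $T$. The event $V\le2$ is certain in the original instance and is an error in the new one. So $\delta\ge E[e^{-Z}]\ge e^{-E[Z]}$. By Wald's identity, $E[Z]\le5a(\epsilon+\zeta^2)E[T]$, and the bound follows. ∎

For $\eta\ge1/A$, no algorithm improves on the unified arm by more than a constant factor. For example, if $G$ is conservative by a factor of 100, misdirecting one pull in a hundred removes the benefit of choosing arms. The misdirected items could then form a complete source of their own, scattered over $K-1$ arms, and that source's maximum must also be checked.

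The example also shows that a margin is needed in Theorem 2. Take $\epsilon=1/K$ and $\zeta=\sqrt\epsilon$. By (8), $H_1\le2AK/\sqrt\epsilon$, so part (b) gives
$$E[T]\ge\frac{H_1\ln(1/\delta)}{40\sqrt\epsilon}.$$
Thus no algorithm attains $H_1\ln(1/\delta)$ up to logarithmic factors on all instances.

## 7 Conclusion

Adaptive search for a best item does not require the items to be correctly assigned to arms. The quantity $H_\rho$ measures how much useful information the arms retain. Reweighting arms by the time they need to repeat a success attains it, up to a margin and an iterated logarithm that are both unavoidable.

Some questions remain. Our general bounds do not match on near-critical instances, where $H_{1-\gamma}$ is much larger than $H_1$. We do not know whether the term $\Lambda^2$ is needed at constant confidence. Finally, Theorems 1 and 3 concern algorithms that are correct under Assumption 1, and some instances may become easier if correctness is required only for exact mixtures of $K$ sources.

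## 8 Appendix

### 8.1 Proof of Lemma 2

By the quantile transform, $N_k(\theta)=\#\{i\le B:\xi_i<\bar F_k(\theta)\}$ for independent uniform variables $\xi_i$ on $[0,1]$. Let $M(p)=\#\{i:\xi_i\le p\}$. A faulty audit implies that $M(p)<(1-s)Bp-c$ for some $p<1$.

The process
$$L(p)=(1-s)^{M(p)}\Big(\frac{1-(1-s)p}{1-p}\Big)^{B-M(p)},\qquad0\le p<1,$$
is a product of $B$ independent nonnegative martingales of mean one. As a function of $M(p)$, its logarithm is affine with slope at most $\ln(1-s)\le-s$. At $M(p)=(1-s)Bp$, the logarithm equals $B$ times a Bernoulli relative entropy, so it is nonnegative.

A faulty audit therefore forces $\sup_pL(p)\ge e^{sc}$. By the maximal inequality for nonnegative martingales, this has probability at most $e^{-sc}\le s^2$. ∎

### 8.2 Proof of Theorem 3

In this proof, $\ell=\ln(1/\delta)$, $n=K-1$ and $R=\lfloor\log_2(1/\epsilon)\rfloor$. Let $Q$ be uniform on $[\epsilon-\ell,\epsilon]$. For $1\le r\le R$, define the window $I_r=(\epsilon-2^{-r},\epsilon]$, which has probability $p_r=2^{-r}/\ell$ under $Q$. Let $Q_r$ be $Q$ conditioned to avoid $I_r$.

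*The two hypotheses.* Arm $K$ is always constant at zero. Under $P_0$, each of the other arms independently has law $Q_r$ with probability $\omega_r=2^{-r}/(1-2^{-R})$. All these instances satisfy Assumption 1, with $\mu^*=0$ and $q_K=1$. An arm with law $Q_r$ contributes $2^r$ to $S$, so
$$E_0[S]\le1/\epsilon+2nR\le3nR.\tag{9}$$

Under $P_1$, each of these $n$ arms is independently replaced by $Q$ with probability $\lambda=8\ell/n\le1/2$. By the Chernoff bound, at least $\ell$ arms are replaced, except with probability $\delta$. In that case Assumption 1 holds with $\mu^*=\epsilon$ and equal shares on the replaced arms.

Let $\mathcal A$ be the event that the algorithm stops and no sample from arms $1,\dots,n$ lies in $I_R$. On this event $V\le0$. Hence $P_0(\mathcal A)=1$ and $P_1(\mathcal A)\le2\delta$.

*A replaced arm must often be sampled until it reaches $I_R$.* Let $L_k$ be the likelihood of arm $k$'s observations under $Q$, divided by their likelihood averaged over $Q_1,\dots,Q_R$ with weights $\omega_r$. On $\mathcal A$, we have $0\le L_k\le1/\omega_R\le1/\epsilon$. The arms are independent under both priors, so
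$$2\delta\ge P_1(\mathcal A)=E_0\prod_{k\le n}\big(1+\lambda(L_k-1)\big).$$
Apply Jensen's inequality and the bound $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$:
$$\lambda\sum_{k\le n}(1-E_0[L_k])\ge\ell-\ln2-n\lambda^2/\epsilon^2\ge\ell/2.$$

Let $P^{(k)}$ be obtained from $P_0$ by giving arm $k$ the law $Q$. Let $T_k$ be its number of pulls. Let $\tau_r$ be the index of the first element of $I_r$ in its infinite sequence of rewards. On $\{T_k<\tau_R\}$, the law of the history under $P^{(k)}$ is absolutely continuous with respect to that under $P_0$. So the algorithm stops almost surely on this event, and $E_0[L_k]=P^{(k)}(T_k<\tau_R)$. Therefore
$$\sum_{k\le n}P^{(k)}(T_k\ge\tau_R)\ge n/16.\tag{10}$$

*The resulting cost.* The event $\{T_k>j\}$ depends on arm $k$ only through its first $j$ rewards. Hence
$$E_0[T_k]=\sum_{r=1}^R\omega_r\sum_{j\ge0}(1-p_r)^{-j}P^{(k)}(T_k>j,\ \tau_r>j).$$
Since $\omega_r\ge\ell p_r$, $p_r\le1/2$ and $\tau_r\le\tau_R$, summing the geometric series gives
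$$E_0[T_k]\ge\frac\ell2\,E^{(k)}\Big[\mathbf 1\{T_k\ge\tau_R\}\sum_{r=1}^R\big((1-p_r)^{-\tau_r}-1\big)\Big].\tag{11}$$

Put $\tau_0=0$. For $r\ge2$, given $\tau_1,\dots,\tau_{r-1}$, the reward at $\tau_{r-1}$ is uniform on $I_{r-1}$. So the increments $\tau_r-\tau_{r-1}$ are independent. For $r\ge2$, the increment is zero with probability $1/2$ and is otherwise geometric with parameter $p_r$. For $r=1$ it is geometric with parameter $p_1$.

Consequently $(1-p_r)^{-(\tau_r-\tau_{r-1})}$ exceeds any $t\ge1$ with probability at least $1/(2t)$. The variables
$$Y_r=\min\big\{(1-p_r)^{-(\tau_r-\tau_{r-1})},\sqrt R\big\}-1$$
are independent, lie in $[0,\sqrt R]$, and have means at least $\frac14\ln R$. The variance of their sum is at most $\sqrt R$ times its mean. By Chebyshev's inequality, for sufficiently small $\epsilon$,
$$P^{(k)}\Big(\sum_rY_r<\tfrac18R\ln R\Big)\le\frac{16}{\sqrt R\ln R}\le\frac1{32}.$$

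The sum in (11) is at least $\sum_rY_r$, so
$$E_0[T_k]\ge\frac{\ell R\ln R}{16}\Big(P^{(k)}(T_k\ge\tau_R)-\frac1{32}\Big).$$
Summing over $k$ and using (10) and (9),
$$E_0[T]\ge\frac{n\ell R\ln R}{512}\ge\frac{\ell\ln R}{1536}\,E_0[S].$$

Some instance in the support of $P_0$ therefore has $E[T]\ge\ell S\ln R/1536$. For small $\epsilon$ we have $\ln R\ge\Lambda/2$, which proves the first inequality of the theorem. The second follows from (3). ∎
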